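# Parameter drift without noise in moving horizon estimation: generic instability and the need to freeze parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that joint state and parameter estimators can drift with an exact model, no noise, and an arbitrarily good initial guess. We consider analytic discrete-time systems near a hyperbolic equilibrium, with at least two inputs and more parameters than outputs. The estimators are analytic recursions in innovation form whose gains have fading memory and which remove constant output offsets. They include moving horizon estimation (MHE) with the usual prior update. First, for generic systems with additive disturbances, a linear output, and an unmeasured state, every offset-free MHE with constant weights is exponentially unstable under some periodic, persistently exciting input, whatever its horizon. Second, for generic nonlinear parameterizations, an estimator of this class can be stable uniformly in the input only if it freezes parameters. In the limit of slow inputs and in suitable fixed coordinates, it may adapt only as many parameters as there are outputs. A linear example illustrates the first result in closed form.

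## 1 Introduction

Models used for state estimation nearly always contain uncertain parameters. The usual remedy in moving horizon estimation (MHE) is to append them to the state and to penalize the deviation from an earlier estimate. We call this *standard MHE*. We ask whether it is safe when the data are exact but only weakly exciting, and what a safe estimator has to look like.

MHE with a long enough horizon is robustly stable under exponential incremental input/output-to-state stability (i-IOSS) [2]. For the appended state, this requires uniform persistent excitation (PE) [1, Prop. 10], which steady operation does not provide. Schiller and Müller [1] therefore hold the parameter prior until the data in the horizon excite all parameters. They obtain an error bound for every input, and they suggest finer, component-wise adaptation as future work. Muntwiler et al. [3] keep the prior fixed throughout and prove practical stability of the state estimate. Earlier, Sui and Johansen [4] adapted the weights to the directions that are currently excited. The failures of standard MHE reported in [1,3] involve measurement noise or sensor bias. They leave open whether a modification is needed for exact data, and which modifications can work.

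Experience from adaptive estimation suggests that none is needed. For a noise-free linear regression, the projection algorithm never increases the parameter error, regardless of excitation [5]. The classical instabilities are caused by disturbances [6] or by unmodeled dynamics [7,8].

The mechanism studied here is geometric. Steady-state data determine only a level set in the parameter space. A slowly varying input moves this set, which drags the estimate along, and a closed input loop need not bring the estimate back. Such effects are known as geometric phases [9] and as the non-repeatability of redundant manipulators under pseudoinverse control [10], for which Shamir and Yomdin [11] gave an integrability criterion. In estimation, however, the output path is dictated by the plant, and all level sets contain the true parameter. Non-repeatability then does not imply instability, as the projection algorithm shows.

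*Contribution:* For the systems and estimators specified in Assumption 1 and Definitions 4 and 5, we prove three results.

1. Under slow inputs, the parameter estimate follows an explicit differential equation. This gives a formula for the growth of the error around an input loop (Theorem 7).
2. For generic systems with additive disturbances, a linear output, and an unmeasured state, every offset-free tuning of standard MHE is exponentially unstable under some periodic PE input (Theorem 9). This includes systems for which MHE is a convex quadratic program.
3. For generic nonlinear parameterizations, an estimator that does not freeze parameters fails to be stable uniformly in the input, for almost every true parameter (Theorem 13). In particular, adapting along the currently excited directions fails (Corollary 14), whereas adapting a fixed subset of the parameters works (Remark 15).

The third result is a converse to the design principle of [1]: within this class, some form of holding is unavoidable. All general results are local. They do not cover estimators whose memory does not fade, such as full information estimation or covariance recursions that grow without bound.

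*Notation:* We write $\mathrm{col}$ for vertical stacking and $\|x\|_Q^2=x^\top Qx$. A matrix is Schur if its eigenvalues lie in the open unit disc. Analytic means real analytic. A property is generic if it holds on a countable intersection of open dense sets.

## 2 Problem setup and preliminaries

We consider the system

$$
x_{t+1}=f(x_t,u_t,w_t,p),\qquad y_t=h(x_t,u_t,w_t,p)\tag{1}
$$

with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^r$, and constant unknown parameter $p\in\mathbb R^o$. The estimator may allow for a disturbance $w_t$, but the true disturbance is always zero.

**Assumption 1 (Operating point).** It holds that $m\ge2$ and $o>r$. The maps $f,h$ are analytic near an equilibrium $(x^*,u^*,0,p^*)$ that lies in the interior of all constraints. There, $\partial_xf$ has no eigenvalue on the unit circle, and the matrix $G$ defined below has rank $r$.

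Let $\xi(u,q)$ be the equilibrium near $x^*$ for the input $u$ and the parameter $q$. The steady-state output and the sensitivities are

$$
g(u,q)=h(\xi(u,q),u,0,q),\qquad S=\partial_q\xi,\qquad G=\partial_qg .
$$

We evaluate $A=\partial_xf$ and $C=\partial_xh$ at this equilibrium. Throughout, $\mathcal U$ and $\mathcal P$ are sufficiently small open balls around $u^*$ and $p^*$. Their size may depend on the estimator.

A *loop* is a smooth 1-periodic map $\upsilon:\mathbb R\to\mathcal U$. For an integer $L$, it generates the slow input

$$
u_t=\upsilon(\varepsilon t),\qquad \varepsilon=1/L .\tag{2}
$$

The proofs of all lemmas are given in Appendix A.

**Lemma 2.** *Let Assumption 1 hold. For each $q\in\mathcal P$ and each bi-infinite input in $\mathcal U$, there is a unique disturbance-free trajectory $\xi_t(q)$ that stays near $x^*$. Let $g_t(q)$ be its output. For the input (2), it is $L$-periodic and*

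$$
\begin{gathered}
\xi_t(q)=\xi(u_t,q)+O(\varepsilon),\qquad g_t(q)=g(u_t,q)+O(\varepsilon),\\
g_{t+1}(q)-g_t(q)=\varepsilon\,\partial_ug(u_t,q)\dot\upsilon(\varepsilon t)+O(\varepsilon^2).
\end{gathered}
$$

*These estimates are uniform in $t$ and $q$, and they may be differentiated with respect to $q$.*

We take $x_t=\xi_t(p)$ as the true trajectory. The estimation error is $e_t=\mathrm{col}(e_{\mathrm x,t},e_{\mathrm p,t})=\mathrm{col}(\hat x_t-x_t,\hat p_t-p)$.

**Definition 3 (Nominal stability).** An estimator is *nominally stable at $p$* if for each $\rho>0$ there is a $\delta>0$ such that $\|e_0\|<\delta$ implies $\|e_t\|<\rho$ at all update times, for all inputs in $\mathcal U$.

This asks for neither convergence nor robustness. The scheme of [1] has this property, by [1, Thm. 6] with zero disturbance.

## 3 Moving horizon estimation under slowly varying inputs

### 3.1 Estimators

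Fix a horizon $N$ and weights $W,V,Q_j,R_j\succ0$. Standard MHE minimizes

$$
\|\chi_0-\hat x_t\|_W^2+\|q-\hat p_t\|_V^2+\sum_{j=0}^{N-1}\Big(\|\hat w_j\|_{Q_j}^2+\|h(\chi_j,u_{t+j},\hat w_j,q)-y_{t+j}\|_{R_j}^2\Big)\tag{3}
$$

globally, subject to $\chi_{j+1}=f(\chi_j,u_{t+j},\hat w_j,q)$. It then sets $(\hat x_{t+N},\hat p_{t+N})=(\chi_N,q)$. This is the scheme called naive in [1]. The estimates at $t=0,N,2N,\dots$ form a closed recursion, and we consider only these update times.

To cover modifications of (3), let $\mathbf u_t,\mathbf y_t$ stack the data from $t$ to $t+N-1$. Let $F(x,q,\mathbf u)$ and $H(x,q,\mathbf u)$ be the terminal state and the stacked outputs of the disturbance-free model over $N$ steps.

**Definition 4 (Recursive estimator).** A *recursive estimator* has the form

$$
\begin{aligned}
\nu_t&=H(\hat x_t,\hat p_t,\mathbf u_t)-\mathbf y_t,&\qquad \hat x_{t+N}&=F(\hat x_t,\hat p_t,\mathbf u_t)-K_{\mathrm x}\nu_t,\\
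\mu_{t+N}&=\Psi,&\hat p_{t+N}&=\hat p_t-K_{\mathrm p}\nu_t .
\end{aligned}
$$

Here $K_{\mathrm x},K_{\mathrm p},\Psi$ are analytic functions of $(\hat x_t,\hat p_t,\mu_t,\mathbf u_t,\mathbf y_t)$ near the operating point. The optional finite-dimensional memory $\mu_t$ has a fixed point there, at which $\partial_\mu\Psi$ is Schur. We write $\mu(u,q)$ for its steady-state value and start from $\mu_0=\mu(u_0,\hat p_0)$.

This form allows weights scheduled on the data, exponentially forgetting weight recursions, single Gauss–Newton iterations, and projections of the parameter increment.

From now on, the gains are evaluated at the steady state belonging to $(u,q)$. With $j=0,\dots,N-1$, define

$$
\begin{gathered}
\Omega=\mathrm{col}(CA^j),\quad T_0=\mathrm{col}(I_r,\dots,I_r),\quad T_1=\mathrm{col}(jI_r),\quad \mathcal C=[\Omega\ \ T_0],\\
\mathcal K=\mathrm{col}(K_{\mathrm x}-SK_{\mathrm p},\,GK_{\mathrm p}),\qquad M=\mathrm{diag}(A^N,I_r)-\mathcal K\mathcal C .
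\end{gathered}
$$

For a constant input, the linearized error satisfies $z^+=Mz$ with $z=\mathrm{col}(e_{\mathrm x}-Se_{\mathrm p},Ge_{\mathrm p})$. The two components are the distance from a steady state of the model and the output offset of that steady state.

**Definition 5 (Offset-free estimator).** A recursive estimator is *offset-free* if $M(u^*,p^*)$ is Schur.

**Lemma 6.** *Let Assumption 1 hold.*

*(a) Standard MHE is a recursive estimator without memory. Its steady-state gains are those of the linearized least-squares problem.*

*(b) Suppose that there are $c_0>0$ and $\eta_{\mathrm x}\in(0,1)$ such that any two trajectories with equal inputs and parameters satisfy*

$$
\|\Delta x_N\|^2\le c_0\Big(\eta_{\mathrm x}^N\|\Delta x_0\|^2+\sum_{j=0}^{N-1}\eta_{\mathrm x}^{N-1-j}\big(\|\Delta w_j\|^2+\|\Delta y_j\|^2\big)\Big)\tag{4}
$$

*for all $N$. Let $W=\gamma(N)\bar W$, $V=\eta_1^N\bar V$, and $(Q_j,R_j)=\eta_2^{N-1-j}(\bar Q,\bar R)$, where $\eta_{\mathrm x}<\eta_1<1$, $\eta_{\mathrm x}\le\eta_2\le1$, and $\eta_{\mathrm x}^N\le\gamma(N)=O(\eta_1^N)$. Then standard MHE is offset-free for all large $N$.*

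Part (b) covers the detectability assumption and the constant weights used in [1].

### 3.2 Stability analysis

For an offset-free estimator, set $\mathcal B=\mathrm{col}(0,NI_r)-\mathcal KT_1$ and

$$
J(u,q)=\tfrac1NK_{\mathrm p}\big(\mathcal C(I-M)^{-1}\mathcal B+T_1\big).
$$

Since $GK_{\mathrm p}\mathcal C=[0\ \ I_r](I-M)$, we have $GJ=I_r$. The matrix $J$ describes how the estimate moves when the output offset is a ramp. Equivalently, $NJc=K_{\mathrm p}\nu$, where $(\zeta,\beta,\nu)$ is the unique solution of

$$
\nu=\Omega\zeta+T_0\beta+T_1c,\qquad \zeta=A^N\zeta-(K_{\mathrm x}-SK_{\mathrm p})\nu,\qquad GK_{\mathrm p}\nu=Nc .\tag{5}
$$

The *limit equation* of the estimator is

$$
\dot q=-J(\upsilon,q)\big[\partial_ug(\upsilon,q)-\partial_ug(\upsilon,p)\big]\dot\upsilon .\tag{6}
$$

**Theorem 7.** *Let Assumption 1 hold. Consider an offset-free recursive estimator, $p\in\mathcal P$, and the input (2), where $L\to\infty$ through multiples of $N$.*

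*(a) Let $q:[0,1]\to\mathcal P$ solve (6) with $g(u_0,q(0))=g(u_0,p)$. If $\hat p_0=q(0)$ and $\hat x_0=\xi(u_0,q(0))$, then $\hat p_t=q(t/L)+O(1/L)$ for $0\le t\le L$.*

*(b) Suppose there is no memory. Consider the Floquet multipliers, that is, the eigenvalues of the Jacobian of $e_0\mapsto e_L$ at zero. Then $n+r$ of them tend to zero, and the product of the other $o-r$ tends to*

$$
\exp\Big(-\oint_\upsilon\mathrm{tr}(J\,dG)\Big),\tag{7}
$$

*where $J$ and $G$ are evaluated at $q=p$.*

Reversing the loop inverts (7). Hence, if the integral is nonzero, one of the two orientations is exponentially unstable for large $L$.

**Proof.** We expand one update, and then sum over a period for the nonlinear and the linearized recursion.

**Part 1.** Let $b_t(q)=g_t(q)-g_t(p)$. At an update time $t$, define

$$
\begin{gathered}
z=\mathrm{col}(\zeta,\beta)=\mathrm{col}\big(\hat x_t-\xi_t(\hat p_t),\,b_t(\hat p_t)\big),\qquad \alpha=\mu_t-\mu(u_t,\hat p_t),\\
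c=\big[\partial_ug(u_t,\hat p_t)-\partial_ug(u_t,p)\big]\dot\upsilon(\varepsilon t),\qquad
\mathcal R=(\varepsilon+\|z\|+\|\alpha\|)(\|z\|+\varepsilon\|e_{\mathrm p}\|).
\end{gathered}
$$

Matrices are evaluated at $(u_t,\hat p_t)$, and a superscript $+$ denotes time $t+N$. Lemma 2 gives

$$
b_{t+j}(\hat p_t)=\beta+\varepsilon jc+O(\varepsilon^2\|e_{\mathrm p}\|),\qquad 0\le j\le N .
$$

The sequence $\xi_{t+j}(\hat p_t)$ is a model trajectory with outputs $y_{t+j}+b_{t+j}(\hat p_t)$. The actual gains differ from their steady-state values by $O(\varepsilon+\|z\|+\|\alpha\|)$. Expanding $F$ and $H$ around this trajectory therefore yields, up to errors $O(\mathcal R)$,

$$
\begin{aligned}
\nu&=\mathcal Cz+\varepsilon T_1c,&\qquad e_{\mathrm p}^+&=e_{\mathrm p}-K_{\mathrm p}\nu,\\
\zeta^+&=A^N\zeta-(K_{\mathrm x}-SK_{\mathrm p})\nu,&\beta^+&=\beta+\varepsilon Nc-GK_{\mathrm p}\nu .
\end{aligned}
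$$

Now put $\theta=e_{\mathrm p}-K_{\mathrm p}\mathcal C(I-M)^{-1}z$. The matrix in this definition changes by $O(\varepsilon+\|z\|)$ in one update. Consequently,

$$
z^+=Mz+\varepsilon\mathcal Bc+O(\mathcal R),\qquad \theta^+=\theta-\varepsilon NJc+O(\mathcal R).\tag{8}
$$

Since $\mathcal U$ and $\mathcal P$ are small, there are fixed norms and a $\vartheta<1$ such that $\|M\|\le\vartheta$ and, for small $z$ and $\alpha$, $\|\alpha^+\|\le\vartheta\|\alpha\|+O(\varepsilon+\|z\|)$.

**Part 2.** In case (a), initially $z=O(\varepsilon)$ and $\alpha=0$. By induction, $z$ and $\alpha$ remain $O(\varepsilon)$ as long as $\hat p_t\in\mathcal P$. Thus $\mathcal R=O(\varepsilon^2)$ and $p+\theta=\hat p_t+O(\varepsilon)$. By (8), $p+\theta$ follows Euler's method for (6) with step $\varepsilon N$ and local error $O(\varepsilon^2)$. Gronwall's inequality proves (a), and it also shows that $\hat p_t$ stays in $\mathcal P$.

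**Part 3.** Linearize (8) at zero error and write $\dot G=\frac{d}{ds}G(\upsilon(s),p)$. We obtain

$$
\begin{aligned}
\|z^+\|&\le\vartheta\|z\|+O(\varepsilon)(\|z\|+\|\theta\|),\\
\theta^+&=(I-\varepsilon NJ\dot G)\theta+O(\varepsilon\|z\|+\varepsilon^2\|\theta\|).
\end{aligned}
$$

For $\|e_0\|\le1$, the sum $\|z\|+\|\theta\|$ stays bounded over one period. Hence $z=O(\vartheta^i+\varepsilon)$ after $i$ updates. It follows that $z_L\to0$ and $\theta_L-\mathcal H\theta_0\to0$, where $\mathcal H$ is the period map of $\dot\theta=-J\dot G\theta$.

The Jacobian of $e_0\mapsto e_L$ thus converges to $e_0\mapsto\mathrm{col}(S,I_o)\mathcal H\theta_0$, where

$$
\theta_0=e_{\mathrm p,0}-K_{\mathrm p}\mathcal C(I-M)^{-1}\mathrm{col}(e_{\mathrm x,0}-Se_{\mathrm p,0},Ge_{\mathrm p,0})\in\ker G .
$$

Because $GJ=I_r$, the differential equation conserves $G\theta$. So $\mathcal H$ preserves $\ker G$ and acts as the identity on $\mathbb R^o/\ker G$. The limit Jacobian has its range in $\mathrm{col}(S,I_o)\ker G$ and acts there as $\mathcal H|_{\ker G}$. Finally, $\det\mathcal H|_{\ker G}=\det\mathcal H$, which equals (7) by Liouville's formula. ∎

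### 3.3 Special case: constant weights

We now apply standard MHE to systems of the form

$$
x_{t+1}=f(x_t,u_t,p)+w_t,\qquad y_t=Cx_t,\qquad n>r .\tag{9}
$$

A separately weighted additive measurement noise may be included, since eliminating it only changes $R_j$.

**Assumption 8 (Generic linearization).** The entries of $A(\cdot,p^*)$ and $S(\cdot,p^*)$, together with their derivatives with respect to $u_1$ and $u_2$, satisfy no nontrivial polynomial identity with real coefficients.

Lemma 11 below confirms that this is generic. Any small analytic change of $(A,S)$ can be produced by adding a term $\Delta_1(u)(x-\xi(u,p^*))+\Delta_2(u)(p-p^*)$ to $f$. The assumption can therefore be met by systems that are affine in $(x,p)$.

**Theorem 9.** *Let system (9) satisfy Assumptions 1 and 8, and let $p=p^*$. Take any horizon and any weights for which standard MHE is offset-free. Then there are periodic inputs arbitrarily close to $u^*$ such that*

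*(a) the output sensitivity $G_t=\partial_qg_t(p^*)$ is persistently exciting, that is, $\sum_{t=0}^{L-1}G_t^\top G_t\succ0$, and*

*(b) a Floquet multiplier has modulus greater than one.*

In particular, zero error is unstable under one fixed input. This is consistent with [1,2], where the horizon is chosen after the excitation level. Theorem 9 shows that even stability is lost if the horizon is chosen first.

**Proof.** Fix the tuning. Then $J=\mathcal J(A,S)$ for a rational function $\mathcal J$, and $G=CS$. We first show that $\mathcal J$ depends on $A$, and then that (7) differs from one.

**Part 1.** Let $\Gamma=\mathrm{col}(C(I-A^j)S)$ and $\Theta$ be the sensitivities of the stacked outputs to the parameter and to the disturbances. By Lemma 6(a),

$$
\begin{aligned}
K_{\mathrm p}&=V^{-1}\Gamma^\top\Sigma^{-1},\\
\Sigma&=\mathrm{diag}(R_j^{-1})+\Omega W^{-1}\Omega^\top+\Theta\,\mathrm{diag}(Q_j^{-1})\Theta^\top+\Gamma V^{-1}\Gamma^\top .
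\end{aligned}
$$

For $N=1$ we have $K_{\mathrm p}=0$, and the scheme is not offset-free. Hence $N\ge2$. For a solution of (5), let $\lambda_0,\dots,\lambda_{N-1}$ be the blocks of $\Sigma^{-1}\nu$.

Since $n,o>r$, we can choose $S_0$ and $b$ with $\mathrm{rank}\,CS_0=r$, $CS_0b=0$, and $S_0b\ne0$. Evaluate (5) at $A=0$ and $S=\tau S_0$. The linearized terminal state is $Sq+\hat w_{N-1}$, and $\hat w_{N-1}=0$ because it affects no output. Thus $K_{\mathrm x}=SK_{\mathrm p}$ and $\zeta=0$.

As $\tau\to0$, the matrix $\Sigma$ tends to a block diagonal matrix with blocks $\Sigma_j\succ0$. For $c=\tau^2c'$, the equations (5), with the last one divided by $\tau^2$, tend to

$$
\lambda_j=\Sigma_j^{-1}\beta,\qquad CS_0V^{-1}(CS_0)^\top\Big(\sum_{j=1}^{N-1}\Sigma_j^{-1}\Big)\beta=Nc' .
$$

We may therefore fix a small $\tau>0$ and a $c\ne0$ for which (5) is uniquely solvable and $\lambda_1\neq0$.

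Keep $S$ and $c$ fixed, and let $A$ vary near zero. Since $CSb=0$,

$$
N\,b^\top V\mathcal J(A,S)c=(\Gamma b)^\top\Sigma^{-1}\nu=-\sum_{j=1}^{N-1}(CA^jSb)^\top\lambda_j .
$$

Choose $A'$ such that $CA'Sb$ equals the value of $\lambda_1$ at $A=0$. The derivative of the right-hand side at $A=0$ in the direction $A'$ is $-\|\lambda_1\|^2$. Hence $J':=\partial_A\mathcal J(0,S)[A']\ne0$.

**Part 2.** With $\partial_i=\partial/\partial u_i$, consider

$$
\kappa=\mathrm{tr}(\partial_1J\,\partial_2G-\partial_2J\,\partial_1G).
$$

This is a rational function of the quantities in Assumption 8. It is not the zero function: at the point from Part 1, the choice $\partial_1A=A'$, $\partial_1S=0$, $C\partial_2S=J'^\top$ gives $\kappa=\mathrm{tr}(J'J'^\top)>0$. By Assumption 8 and analyticity, $\kappa(u)\ne0$ at points arbitrarily close to $u^*$. By Stokes' theorem, a suitably oriented small circle around such a point, parallel to the $(u_1,u_2)$-plane, has $\oint\mathrm{tr}(J\,dG)<0$.

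Assumption 8 also excludes a common null vector of the matrices $G(u,p^*)$. So there are finitely many inputs, arbitrarily close to $u^*$, at which their kernels intersect trivially. Add out-and-back excursions to these inputs to the loop, which does not change the integral. For large $L$, claim (a) follows from Lemma 2 and claim (b) from Theorem 7(b). ∎

## 4 Necessity of freezing parameters

Theorem 9 suggests a repair. If the parameter is updated only along the excited directions $V^{-1}\mathrm{im}\,G^\top$, then $J=V^{-1}G^\top(GV^{-1}G^\top)^{-1}$ and (7) equals one. If, in addition, $g$ is affine in $q$, then $\|q-p\|_V$ is constant along the solutions in Theorem 7(a). We now show that, for generic nonlinear parameterizations, this repair fails, as does every other one that does not freeze parameters.

Let $\mathbb J_\ell$ be the space of partial derivatives of orders $1,\dots,\ell$ at $u^*$ of maps $\mathbb R^m\to\mathbb R^r$. We call its elements jets. Let $j_\ell(p)$ be the jet of $g(\cdot,p)$.

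**Assumption 10 (Nonlinear parameterization).** One of the following holds.

(i) For every $\ell$ and every real algebraic set $Z\subset\mathbb J_\ell$ of codimension greater than $o$, only finitely many $p\in\mathcal P$ satisfy $j_\ell(p)\in Z$.

(ii) It holds that $r=1$ and $o=2$. As $q$ moves at unit speed through $p^*$ along the level curve of $g(u^*,\cdot)$, the curve $\partial_ug(u^*,q)$ has linearly independent velocity and acceleration.

Condition (i) is generic in all dimensions, but it excludes polynomial maps $g$. Condition (ii) is a finite test that also applies to those. For instance, $g=q_1+q_2u_1+q_2^2u_2$ passes it.

**Lemma 11.** *Consider the Banach spaces of bounded holomorphic maps on a fixed complex ball around the operating point that are real for real arguments. In these spaces, Assumption 8 holds for generic $(A,S)$, and Assumption 10(i) holds for generic $g$.*

**Definition 12 (Freezing).** An offset-free estimator *freezes* if $\mathrm{im}\,J(u,q)$ is independent of $u$ and is an involutive distribution on $\mathcal P$.

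By Frobenius' theorem, this means that there are local parameter coordinates, independent of the input, of which $o-r$ are never changed by (6).

**Theorem 13.** *Let Assumptions 1 and 10 hold, and consider an offset-free recursive estimator.*

*(a) If it does not freeze, then for almost every $p\in\mathcal P$ it is not nominally stable at $p$. More precisely, there is a $\rho>0$ such that, for each $\delta>0$, some periodic input in $\mathcal U$ turns some initial error below $\delta$ into a parameter error above $\rho$.*

*(b) If it freezes, then the limit equation is stable at every $p\in\mathcal P$. That is, there is a $c_p$ such that, for all loops, the solutions of (6) that start near $p$ with $g(\upsilon(0),q(0))=g(\upsilon(0),p)$ satisfy $\|q(s)-p\|\le c_p\|q(0)-p\|$ for all $s$.*

Two features of this result deserve mention.

1. Assumption 10 concerns the plant alone. The estimator may be designed afterwards, with full knowledge of the model.
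2. The innovations do not reveal the drift. By the proof of Theorem 7, they remain $O(1/L)$ while the error grows to $\rho$.

We use the orbit theorem of Hermann and Nagano [12, Ch. 2]. For a family of analytic vector fields, the orbit of a point is the set reached by concatenating their flows, forward and backward. It is an immersed submanifold, and its tangent spaces are spanned by the fields and their iterated Lie brackets. We call the dimension of this span the *rank*. Generic vector fields are known to have full rank [13]. Here, however, the designer chooses $J$, so the genericity has to come from the unknown true parameter.

**Proof of Theorem 13.** Part 1 reduces (a) to a rank condition. Parts 2 and 3 verify it under Assumption 10(i), and Part 4 under Assumption 10(ii). Part 5 proves (b).

**Part 1.** Let $k$ be the maximal rank of the vector fields $J(u,\cdot)b$ on $\mathcal P$, where $u\in\mathcal U$ and $b\in\mathbb R^r$. Since the estimator does not freeze, $k>r$. By analyticity, the rank equals $k$ on an open set of full measure.

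Around any point $q^*$ of this set, Frobenius' theorem and $GJ=I_r$ provide analytic box coordinates

$$
(q',q'',q''')\in\mathbb R^{k-r}\times\mathbb R^r\times\mathbb R^{o-k}
$$

centered at $q^*$, such that these fields conserve $q'''$ and $q''=g(u^*,q)-g(u^*,q^*)$. It suffices to treat almost every $p$ in such a box.

For $v=(a,b)\in\mathbb R^m\times\mathbb R^r$ and analytic $\varphi:\mathcal U\to\mathbb R^r$, define vector fields in the variables $(u,q)$ by

$$
Y_v=\big(a,\ J(u,q)(b-\partial_ug(u,q)a)\big),\qquad X_a^\varphi=Y_{(a,\,\partial\varphi(u)a)} .
$$

The fields $X_a^\varphi$ conserve $q'''$ and $g(u,q)-\varphi(u)$. Their rank is therefore at most $m+k-r$, and we call it *full* if equality holds. For $\varphi=g(\cdot,p)$, their integral curves solve (6).

Call $p$ *good* if, for this $\varphi$, the rank is full at $(u^*,(0,p'',p'''))$. This means that some minor of a matrix of brackets is nonzero. Each minor is analytic in $p$. So if one $p$ is good, almost every $p$ in the box is good.

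Let $p$ be good with $p'\ne0$, and put $q_\tau=((1-\tau)p',p'',p''')$. The minor at $(u^*,q_\tau)$ is analytic in $\tau$ and nonzero at $\tau=1$. Hence it is nonzero on some interval $(0,\tau_0]$. For these $\tau$, the orbit of $(u^*,q_\tau)$ is open in the manifold

$$
\{(u,q): g(u,q)=g(u,p),\ q'''=p'''\}.
$$

By connectedness, all these points lie in one orbit. For every $\tau\in(0,\tau_0]$, some closed polygon in $\mathcal U$ thus steers (6) from $q_\tau$ to $q_{\tau_0}$. We make it a smooth loop by stopping at its corners. Theorem 7(a), with $\tau$ small and then $L$ large, gives the claim with $\rho=\|q_{\tau_0}-p\|/2$. It remains to find one good $p$.

**Part 2.** We show that *every element of $\mathbb J_\ell$ is the jet of a polynomial $\varphi$ for which the rank at $(u^*,q^*)$ is full.*

We work on the manifold $\{q'''=0\}$. It is a single orbit of the fields $(a,0)$ and $(0,Jb)$, which are combinations of the $Y_v$ with analytic coefficients. So the $Y_v$ have rank $m+k$ everywhere on it. The submersion $(u,q)\mapsto(u,g(u,q))$ sends $Y_v$ to the constant field $v$. Hence the brackets of length at least two are tangent to its fibers and span their tangent spaces.

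Consider short polygons in the $(u,y)$-space that start at $(u^*,g(u^*,q^*))$. Call one *monotone* if $u_1$ increases strictly along it. The flows of the $Y_v$ lift a polygon to a path from $(u^*,q^*)$. Their differentials pull vectors at the end of the path back to $(u^*,q^*)$.

Fix a monotone polygon. Take the vectors $[Y_v,Y_{v'}]$ at the ends of all its proper monotone extensions, and pull them back. These vectors span the tangent space of the fiber. To see this, suppose a covector annihilates them, and differentiate with respect to the lengths of the added segments at zero. The covector then annihilates the pull-backs of all brackets

$$
[Y_{v_1},[\dots,[Y_{v_i},[Y_v,Y_{v'}]]\dots]]
$$

with $v_1,\dots,v_i$ in an open half-space. By multilinearity, the same holds for all brackets of length at least two. So the covector vanishes on the tangent space of the fiber.

By successive extension, we obtain a monotone polygon $(u(s),y(s))$, distinct times $s_1,\dots,s_{k-r}>0$, and pairs $v_i,v_i'$ whose pulled-back brackets form a basis of this tangent space. Since $m\ge2$, a small perturbation makes the $u$-components of each pair independent. Then $v_i=(a_i,D_ia_i)$ and $v_i'=(a_i',D_ia_i')$ for some matrices $D_i$.

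There is a polynomial $\varphi$ with the prescribed jet at $u^*$ and with $\partial\varphi(u(s_i))=D_i$, for which

$$
\int\Big\|\frac{d}{ds}\varphi(u(s))-\dot y(s)\Big\|\,ds\tag{10}
$$

is as small as we like. First make (10) small with a polynomial in $u_1$, which is possible by monotonicity. Next correct the derivatives at the finitely many points, using Taylor polynomials without constant term that are cut off in balls of radius $\sigma$. Their gradients are bounded uniformly in $\sigma$, so (10) changes by $O(\sigma)$. Finally approximate in $C^\ell$ by a polynomial, and restore the derivatives by Hermite interpolation.

Now follow the flows of the $X_a^\varphi$ along the polygon $u(s)$. By (10) and Gronwall's inequality, the lifted path and the pull-back maps between fibers are close to the previous ones. The pulled-back brackets thus still form a basis. At $u(s_i)$, the second derivatives of $\varphi$ cancel by symmetry, so

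$$
[X^\varphi_{a_i},X^\varphi_{a_i'}]=[Y_{v_i},Y_{v_i'}].
$$

These vectors are tangent to the orbit of the $X_a^\varphi$, and the flows preserve that orbit. Its tangent space at $(u^*,q^*)$ therefore contains the $k-r$ basis vectors, as well as the $m$ directions $X_a^\varphi$. By the orbit theorem, the rank is full.

**Part 3.** We use a codimension argument familiar from singularity theory [14]. Let $Z_\ell\subset\mathbb J_\ell$ be the set of jets for which the brackets of length at most $\ell$ do not give full rank at $(u^*,q^*)$. These brackets are polynomial in the jet, so $Z_\ell$ is algebraic.

For $\ell'>\ell$, the set $Z_{\ell'}$ lies in the cylinder over $Z_\ell$. The cylinder over each of the finitely many irreducible components of $Z_\ell$ is irreducible. By Part 2, none of these cylinders is contained in $Z_{\ell'}$ once $\ell'$ is large. A proper algebraic subset of an irreducible set has smaller dimension [15]. Hence the codimension of $Z_\ell$ exceeds $o$ for large $\ell$.

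By Assumption 10(i), one of the infinitely many points $p=(p',0,0)$ has $j_\ell(p)\notin Z_\ell$. This point is good.

**Part 4.** Let Assumption 10(ii) hold, so that $k=2$. A line field is always involutive, so $\mathrm{im}\,J$ must depend on $u$. The vector $d$ with entries $d_i=\det[J\ \ \partial_iJ]$ is thus not identically zero. Choose $\bar u\in\mathcal U$ with $d(\bar u,\cdot)\not\equiv0$. We apply Part 1 with $\bar u$ in place of $u^*$, and we restrict $q^*$ to the open set of full measure on which $d(\bar u,q^*)\ne0$.

Let $\Delta=\partial_ug(\bar u,p)-\partial_ug(\bar u,q^*)$. For $\varphi=g(\cdot,p)$, consider the bracket of the fields belonging to the $i$th and $j$th input. At $(\bar u,q^*)$, its $q$-component is $\Delta_j\partial_iJ-\Delta_i\partial_jJ$ modulo $J$. It is nonzero if $d_i\Delta_j\ne d_j\Delta_i$.

Assumption 10(ii) persists on $\mathcal U\times\mathcal P$. So $\Delta$ does not stay on a line as $p=(p',0)$ varies, and some $p$ makes $\Delta$ independent of $d$. This point is good, which completes the proof of (a).

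**Part 5.** Near $p$, let $\pi$ be a submersion to $\mathbb R^{o-r}$ with $\ker d\pi=\mathrm{im}\,J$. It is conserved by (6). Since $GJ=I_r$, the map $q\mapsto(g(u,q),\pi(q))$ is invertible near $p$ with a Lipschitz inverse, uniformly in $u\in\mathcal U$. The solutions in (b) satisfy $g(\upsilon,q)=g(\upsilon,p)$ throughout. Therefore

$$
\|q(s)-p\|=O(\|\pi(q(0))-\pi(p)\|)=O(\|q(0)-p\|),
$$

which also keeps them in the domain of $\pi$. ∎

**Corollary 14.** *Let Assumptions 1 and 10 hold. Suppose that the steady-state gain of an offset-free recursive estimator satisfies $\mathrm{im}\,K_{\mathrm p}\subseteq V(q)^{-1}\mathrm{im}\,G^\top$, where $V(q)\succ0$ is independent of $u$. Then, for almost every $p\in\mathcal P$, it is not nominally stable at $p$.*

**Proof.** We have $\mathr{}\mathrm{im}\,J=V(q)^{-1}\mathrm{im}\,G^\top$, so freezing would make $\ker G$ independent of $u$. The map $g(\cdot,q)$ would then be the same for all $q$ on the local level set of $g(u^*,\cdot)$ through $p^*$. This contradicts Assumption 10(ii). It also contradicts Assumption 10(i), with $Z$ a single point and $\ell$ large. Hence Theorem 13(a) applies. ∎

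The corollary covers standard MHE with $y=x$, the case excluded in Theorem 9, because then $\Gamma=\mathrm{col}((I-A^j)G)$.

**Remark 15.** Holding components exactly does give nominal stability. Select $r$ parameters whose columns in $G(u^*,p^*)$ are independent. Estimate them by standard MHE, and hold the others at their initial estimates. Lemma 6 does not use $o>r$, so under the hypotheses of its part (b) this scheme is offset-free for long horizons. Its Jacobian with respect to the state and the selected parameters is similar to $M$. Near the operating point, the recursion is therefore a contraction in these variables and Lipschitz in the held ones. The true trajectory is a solution, so $\|e_t\|=O(\|e_0\|)$ for small $e_0$, uniformly in time and in the input.

## 5 Example

The instability of Theorem 9 also occurs in simple structured systems. Consider the linear time-invariant plant

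$$
\begin{aligned}
x_1^+&=x_2+p_1u_1+p_2u_2+w_1,\\
x_2^+&=p_2u_1-p_1u_2+w_2,\qquad y=x_1,
\end{aligned}
$$

with the input $u_t=(\cos\omega t,\sin\omega t)$ and $0<\omega<\pi$. The parameter enters as $E(\omega t)p$, where

$$
E(\phi)=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix}.
$$

Any four consecutive outputs determine the state and both parameters. We apply unconstrained standard MHE with any $N\ge2$ and any scalar weights $W,V,Q,R>0$.

The disturbances that reach the terminal state affect no output in the horizon, so they are estimated as zero. After one update, the state error is therefore determined by $\tilde e=E(\omega t)e_{\mathrm p,t}$. The innovations are $\gamma_j\tilde e$, with

$$
\gamma_j=[1\ \ 0]\,E((j-1)\omega)+[0\ \ 1]\,E((j-2)\omega).
$$

Each remaining initial-state or disturbance variable enters exactly one output. Eliminating them gives $\tilde e^+=E(N\omega)(\tilde e+\delta)$, where $\delta$ minimizes

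$$
V\|\delta\|^2+\sigma_1(\gamma_1\tilde e+\delta_1)^2+\sigma_2\sum_{j=2}^{N-1}\big(\gamma_j(\tilde e+\delta)\big)^2 .
$$

Here $\sigma_1^{-1}=W^{-1}+Q^{-1}+R^{-1}$ and $\sigma_2^{-1}=2Q^{-1}+R^{-1}$. Thus $\tilde e^+=\Phi(\omega)\tilde e$ for a constant matrix $\Phi(\omega)$.

Put $\sigma=(N-2)\sigma_2$. The eigenvalues of $\Phi(0)$ are $1$ and $V^2/(V^2+2V\sigma+V\sigma_1+\sigma\sigma_1)$. The first has the right eigenvector $(1,-1)$ and the left eigenvector $(V\sigma,\,-V\sigma-V\sigma_1-\sigma\sigma_1)$. By first-order perturbation theory, it moves to

$$
1+\frac{NV+\sigma}{V+\sigma+2V\sigma/\sigma_1}\,\omega+O(\omega^2).
$$

The coefficient of $\omega$ is positive for every horizon and all weights. For all sufficiently small $\omega>0$, the error therefore diverges exponentially from arbitrarily small initial errors.

The frequency need not be very low. For $N=2$ and unit weights,

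$$
\det(I-\Phi(\omega))=\tfrac12\sin\omega\,(7\sin\omega-1).
$$

So $\Phi(\omega)$ has a real eigenvalue above one whenever $\sin\omega<1/7$, for instance for a period of 50 samples. As $\omega\to0$, the growth per period tends to $e^{2\pi}\approx535$. This agrees with (7), since $\mathrm{tr}(J\,dG)=-d\phi$ for $N=2$.

## 6 Conclusion

We have identified a form of parameter drift that needs neither noise nor model error. It arises near a steady state of systems with at least two inputs and more parameters than outputs. For generic systems of the form (9), no offset-free choice of horizon and constant weights protects standard MHE from it. For generic nonlinear parameterizations, an offset-free recursive estimator can avoid it only by freezing parameters in the slow limit. This supports the holding rule of [1], and it favors refinements based on fixed components over those based on the currently excited directions. Single-input systems and estimators with non-fading memory remain to be studied.

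## References

[1] J. D. Schiller and M. A. Müller. Nonlinear moving horizon estimation for robust state and parameter estimation – extended version. arXiv:2312.13175. Journal version: *Automatica*, doi:10.1016/j.automatica.2025.112790.

[2] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller. A Lyapunov function for robust stability of moving horizon estimation. *IEEE Trans. Autom. Control*, 68, 2023.

[3] S. Muntwiler, J. Köhler, and M. N. Zeilinger. MHE under parametric uncertainty – robust state estimation without informative data. arXiv:2312.14049.

[4] D. Sui and T. A. Johansen. Moving horizon observer with regularisation for detectable systems without persistence of excitation. *Int. J. Control*, 84, 2011.

[5] G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[6] W. A. Sethares, D. A. Lawrence, C. R. Johnson, and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Trans. Acoust. Speech Signal Process.*, 34, 1986.

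[7] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Autom. Control*, 30, 1985.

[8] B. D. Riedle and P. V. Kokotović. A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics. *IEEE Trans. Autom. Control*, 30, 1985.

[9] A. S. Landsberg. Geometrical phases and symmetries in dissipative systems. *Phys. Rev. Lett.*, 69, 1992.

[10] C. A. Klein and C.-H. Huang. Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Trans. Syst. Man Cybern.*, 13, 1983.

[11] T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Trans. Autom. Control*, 33, 1988.

[12] V. Jurdjevic. *Geometric Control Theory*. Cambridge University Press, 1997.

[13] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 22, 1972.

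[14] J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

[15] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Proofs of Lemmas 2, 6, and 11

**Proof of Lemma 2.** Shift $x^*$ to zero, and let $A_*=A(u^*,p^*)$. By hyperbolicity, the operator $(\mathcal Tx)_t=x_{t+1}-A_*x_t$ is invertible on bounded bi-infinite sequences. The map

$$
x\mapsto\mathcal T^{-1}\big(f(x_t,u_t,0,q)-A_*x_t\big)_t
$$

is a contraction of a small ball. This holds uniformly for inputs in $\mathcal U$ and for $q$ in a complex neighborhood of $\overline{\mathcal P}$. The fixed point $\xi_t(q)$ is holomorphic in $q$, and by uniqueness it inherits the period of the input.

For the input (2), the sequence

$$
\xi(u_t,q)-\varepsilon\,(I-A(u_t,q))^{-1}\partial_u\xi(u_t,q)\dot\upsilon(\varepsilon t)
$$

satisfies the dynamics up to $O(\varepsilon^2)$. It therefore differs from $\xi_t(q)$ by $O(\varepsilon^2)$. Thus $g_t(q)=g(u_t,q)+\varepsilon\tilde g(\varepsilon t,q)+O(\varepsilon^2)$ with $\tilde g$ smooth, which gives the stated estimates. Cauchy's inequalities extend them to derivatives in $q$. ∎

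**Proof of Lemma 6.** (a) The candidate $(\chi_0,q,\hat w)=(\hat x_t,\hat p_t,0)$ has cost $O(\|\nu_t\|^2)$. All decision variables are penalized, so every global minimizer lies within $O(\|\nu_t\|)$ of this candidate. At $\nu_t=0$, the Hessian is that of the linearized least-squares problem and is positive definite. By the implicit function theorem, the minimizer is unique and analytic in the data, and its derivative is given by the linearized problem. It equals the candidate for $\nu_t=0$. The correction therefore factors as an analytic matrix times $\nu_t$.

(b) Given $z$ with $\|z\|=1$, represent it by a prior error of size $O(1)$, and solve the linearized problem. With $B=\partial_wf$ and $D=\partial_wh$, the optimal trajectory and its output residuals $\varrho_j$ satisfy

$$
\zeta_{j+1}=A\zeta_j+B\hat w_j,\qquad \varrho_j=C\zeta_j+D\hat w_j+\beta^+,\qquad Mz=\mathrm{col}(\zeta_N,\beta^+).
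$$

Comparison with the true trajectory bounds the optimal cost by $O(\eta_1^N)$.

Combine the last $n+1$ residuals, using the coefficients of the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, the result is $\det(I-A)\beta^+$ plus a fixed linear function of the last $n+1$ disturbances. Hence $\|\beta^+\|^2=O(\eta_1^N)$.

The prior terms of the cost give $\eta_{\mathrm x}^N\|\zeta_0\|^2=O(\eta_1^N)$. Inequality (4) passes to the linearization by scaling. Applying it to $\zeta_j$, whose outputs are $\varrho_j-\beta^+$, yields $\|\zeta_N\|^2=O(\eta_1^N)$. Thus $\|M\|\to0$. ∎

**Proof of Lemma 11.** For Assumption 8, fix a degree, and let $l$ be the number of monomials up to that degree in the listed quantities. Evaluate them at $l$ distinct inputs. The determinant of the resulting matrix is a continuous polynomial on the Banach space. It is not identically zero, because values and first derivatives at distinct points can be prescribed by interpolation. So it is nonzero on an open dense set, on which no identity of this degree holds. Intersecting over all degrees proves the first claim.

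For Assumption 10(i), recall that every real algebraic set is the zero set of a single polynomial. Fix $\ell$ and a degree. Let $l-1$ be the dimension of the space of polynomials on $\mathbb J_\ell$ up to that degree. Consider the $l$-tuples of jets that lie in the zero set of one such polynomial, where this zero set has codimension greater than $o$. By semialgebraic dimension theory [15], the closure $\mathcal Z$ of this set of tuples is semialgebraic, with codimension at least

$$
l(o+1)-(l-1)>lo .
$$

Fix a compact set of $l$-tuples of pairwise distinct parameters. The maps $g$ for which $(j_\ell(p_1),\dots,j_\ell(p_l))\notin\mathcal Z$ on this set form an open set.

To see that it is dense, add to $g$ a polynomial $\psi$ of sufficiently high fixed degree. By interpolation, the map from $(\psi,p_1,\dots,p_l)$ to the tuple of jets is a submersion. The preimage of $\mathcal Z$ is a finite union of submanifolds of codimension greater than $lo$. Its projection to the space of polynomials $\psi$ therefore has measure zero.

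Finally, intersect over all $\ell$, all degrees, and a countable exhaustion by compact sets. For the remaining maps $g$, each set $Z$ in Assumption 10(i) contains the jets of fewer than the corresponding number $l$ of parameters. ∎
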